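\documentclass[11pt]{article}

\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\Prob}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Int}{\mathrm{int}}

\title{A Short Proof that Exponential Weights Algorithms Coordinate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
D'Andrea, Gensbittel and Renault proved that when the players of a strong coordination game use exponential weights algorithms with constant learning rates, their mixed actions converge almost surely to a strict Nash equilibrium. We give a short proof of this theorem. First, by L\'evy's zero--one law, a strict equilibrium is either eventually played forever, or played with a probability tending to $0$. Secondly, the probability to coordinate cannot tend to $0$, because the logarithmic barrier of the set of mixed action profiles would then tend to infinity while decreasing in expectation. Finally, one more lemma extends the result to potential games without payoff ties.
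\end{abstract}

\noindent\textbf{Keywords:} Repeated Games, Exponential Weights Algorithms, Coordination Games, Logarithmic Barrier.

\section{Introduction}

\noindent\textbf{Motivation:}
Several agents repeatedly choose from a common list of actions, and they are paid only when they all make the same choice. Each of them runs the exponential weights (EW) algorithm against the realized actions of the others, with an arbitrary constant learning rate. Do they end up agreeing? D'Andrea, Gensbittel and Renault \cite{DGR} proved that they do, with probability one. The difficulty is to exclude that the mixed actions wander forever near the part of the boundary where agreement is impossible. The purpose of this note is to show that a single elementary inequality excludes it.

\medskip
\noindent\textbf{Related literature:}
The EW algorithm is classical in online learning \cite{LW,FS}. For decreasing learning rates, convergence in potential games is proved in \cite{HCM}, and the local stability of strict equilibria is studied in \cite{GVM}. For constant rates and updates based on expected payoffs, cycles and chaos can occur in congestion games \cite{PPP}. Constant rates with realized actions, which is our setting, are considered in \cite{BNP} for zero-sum games and in \cite{DGR} for general games.

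The only proof we know of the convergence theorem \cite[Theorem 3]{DGR} is the original one. It has two parts. The first is a dichotomy for strict equilibria \cite[Theorem 1]{DGR}. It is derived from the continuity of an infinite product, a hitting time argument, and a bootstrap on compact sets using the strong Markov property \cite[Lemmas 2 and 4]{DGR}. The second part \cite[Lemma 7]{DGR} shows that the inverse of the probability of the most likely diagonal profile is a supermartingale when it is large. This quantity is a product over the players, and its expectation is expanded over five types of realized profiles. That computation is done for three players or more, while the two-player case is referred to a separate argument, written for a $2\times2$ game.

\medskip
\noindent\textbf{Our contribution:}
We keep from \cite{DGR} the division into two parts and the infinite product, and we replace the argument in each part. The dichotomy follows at once from an explicit bound on the product and L\'evy's zero--one law. For the second part we use the logarithmic barrier
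\[
V(p)=-\sum_{i}\sum_{a_i}\log p_i(a_i).
\]
Since $V$ is a sum over the players, its expected variation is computed one player at a time, and no classification of profiles is needed. Since it involves all the actions, no leading action has to be selected. The same few lines cover any number of players and actions, and no result of \cite{DGR} is used.

The function $V$ is a familiar one. Each player's term is, up to constants, the relative entropy of the uniform distribution with respect to $p_i$, and bounding the variation of a relative entropy is the standard way to analyze EW \cite{FS}. In \cite{BNP}, the divergence from an interior equilibrium is shown to increase in expectation in zero-sum games. Sums of logarithms are also the usual Lyapunov functions for proving that a population stays away from extinction \cite{HS,SBA}. What we add is the observation that $V$ decreases in expectation whenever coordination is unlikely.

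Section \ref{sec:model} recalls the model, and Sections \ref{sec:strict} and \ref{sec:coord} contain the whole proof. Section \ref{sec:beyond}, which is not needed for it, extends the theorem to other games and gives a partial answer to a question of \cite{DGR}. Section \ref{sec:open} lists what remains open.

\section{Model}\label{sec:model}

Let $G$ be a finite game with players $N=\{1,\dots,n\}$, action sets $A_i$, and payoff functions $u_i$ defined on $A=\prod_iA_i$.

\medskip
\noindent\textbf{Notations:} We write $\Delta=\prod_i\Delta(A_i)$ for the set of mixed action profiles, and $\Int(\Delta)$ for those giving positive probability to every action. For $p\in\Delta$, $a\in A$ and $B\subset A$, we put $p(a)=\prod_ip_i(a_i)$ and $p(B)=\sum_{a\in B}p(a)$. Pure profiles are viewed as points of $\Delta$.

\medskip
Fix learning rates $\eta_i>0$ and an initial profile $p^0\in\Delta$. Let $a^t\in A$ be the profile played at stage $t\geq0$, and let $\F_t=\sigma(a^0,\dots,a^{t-1})$. In the \emph{EW process}, $a^t$ has law $p^t$ given $\F_t$, and
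\begin{equation}\label{update}
p_i^{t+1}(a_i)=\frac{p_i^t(a_i)\,e^{\eta_iu_i(a_i,a^t_{-i})}}{S_i^t},
\qquad\text{where}\quad
S_i^t=\sum_{b_i\in A_i}p_i^t(b_i)\,e^{\eta_iu_i(b_i,a^t_{-i})}.
\end{equation}
The support of $p^t$ does not depend on $t$. If a profile $a$ of this support is played at all the stages $t,\dots,t+s-1$, then \eqref{update} gives
\begin{equation}\label{ratio}
\frac{p_i^{t+s}(b_i)}{p_i^{t+s}(a_i)}=\frac{p_i^{t}(b_i)}{p_i^{t}(a_i)}\;e^{s\eta_i(u_i(b_i,a_{-i})-u_i(a))}.
\end{equation}

We use two textbook facts \cite[Sections 11.7 and 14.2]{Williams}. A nonnegative supermartingale converges almost surely to a finite limit. For every event $E$ in $\sigma(\bigcup_t\F_t)$, we have $\Prob(E\mid\F_t)\to\mathbf 1_E$ almost surely (L\'evy's zero--one law). Each $\F_t$ is finite, so there will be no integrability issue.

\section{Strict Nash Equilibria}\label{sec:strict}

A profile $a\in A$ is a \emph{strict Nash equilibrium} if $u_i(b_i,a_{-i})<u_i(a)$ for all $i$ and all $b_i\neq a_i$. Let $E_a$ be the event that $a^t=a$ for all large $t$. We begin with the dichotomy of \cite[Theorem 1]{DGR}, which holds in every finite game.

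\begin{theorem}\label{thm:dich}
Let $a$ be a strict Nash equilibrium and $p^0\in\Delta$. Almost surely, $p^t\to a$ on $E_a$, and $p^t(a)\to0$ outside $E_a$.
\end{theorem}

\begin{proof}
If $p^0(a)=0$, then $p^t(a)=0$ for all $t$ and $E_a$ is null, so assume $p^0(a)>0$. Choose $\theta\in(0,1)$ such that $e^{\eta_i(u_i(b_i,a_{-i})-u_i(a))}\leq\theta$ for all $i$ and all $b_i\neq a_i$. If $a$ is played at stages $t,\dots,t+s-1$, summing \eqref{ratio} over $b_i\in A_i$ gives
\[
\frac1{p_i^{t+s}(a_i)}\leq1+\frac{\theta^s}{p_i^t(a_i)}\leq\exp\left(\frac{\theta^s}{p^t(a)}\right).
\]
Letting $s\to\infty$ shows that $p^t\to a$ on $E_a$. Taking instead the product over $i\in N$ and $s\geq0$, we get
\[
\Prob(E_a\mid\F_t)\geq\Prob(a^{t+s}=a\ \ \forall s\geq0\mid\F_t)\geq\exp\left(-\frac{n}{(1-\theta)\,p^t(a)}\right).
\]
Outside $E_a$ the left-hand side tends to $0$ almost surely by L\'evy's law, and this forces $p^t(a)\to0$.
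\end{proof}

\section{Convergence in Strong Coordination Games}\label{sec:coord}

\begin{definition}[\cite{DGR}]
A game with $n\geq2$ players is a \emph{strong coordination game} if the players share the same action set and, writing $D$ for the diagonal $\{a\in A: a_1=\dots=a_n\}$,
\begin{equation}\label{H}
\text{for every player $i$,}\qquad u_i>0\ \text{ on } D\qquad\text{and}\qquad u_i=0\ \text{ outside } D.\tag{H}
\end{equation}
\end{definition}

Every element of the diagonal is then a strict Nash equilibrium. Here is the main theorem of \cite{DGR}.

\begin{theorem}\label{thm:main}
Consider a strong coordination game, arbitrary learning rates $\eta_i>0$, and $p^0\in\Int(\Delta)$. Almost surely, there is a strict Nash equilibrium $a$ such that $a^t=a$ for all large $t$ and $p^t\to a$.
\end{theorem}

We first give the idea. Suppose that the opponents of player $i$ all choose $k$. Then the logarithm of the weight that $i$ gives to $k$ rises by a fixed amount, whereas the normalization $\log S_i^t$ is only of order $p_i^t(k)$. So on average $V$ goes down at the rate at which $n-1$ players agree, and goes up at the rate at which all $n$ players agree. The first rate dominates when the second is small.

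The following lemma makes this precise. It does not matter here that $D$ is the diagonal.

\begin{lemma}\label{lem:barrier}
If \eqref{H} holds for a nonempty set $D\subset A$, and $p^0\in\Int(\Delta)$, then $\Prob\big(p^t(D)\to0\big)=0$.
\end{lemma}

\begin{proof}
Let $V_t=-\sum_{i\in N}\sum_{a_i\in A_i}\log p_i^t(a_i)$. All the terms $-\log p_i^t(a_i)$ are nonnegative, so keeping only those of one profile in $D$ shows that $V_t\geq-\log p^t(D)\geq0$. By \eqref{update} and the inequality $\log S_i^t\leq S_i^t-1$,
\begin{align*}
V_{t+1}-V_t&=\sum_{i\in N}\Big(|A_i|\log S_i^t-\sum_{a_i\in A_i}\eta_iu_i(a_i,a_{-i}^t)\Big)\\
&\leq\sum_{i\in N}\sum_{a_i\in A_i}\Big(|A_i|\,p_i^t(a_i)\big(e^{\eta_iu_i(a_i,a^t_{-i})}-1\big)-\eta_iu_i(a_i,a_{-i}^t)\Big).
\end{align*}
Given $\F_t$, we have $a^t_{-i}=a_{-i}$ with probability $p^t(a)/p_i^t(a_i)$. Hence
\begin{equation}\label{drift}
\E(V_{t+1}-V_t\mid\F_t)\leq\sum_{a\in A}p^t(a)\sum_{i\in N}\left(|A_i|\big(e^{\eta_iu_i(a)}-1\big)-\frac{\eta_iu_i(a)}{p_i^t(a_i)}\right).
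\end{equation}
For $a\notin D$ the inner sum is zero. For $a\in D$, some player has $p_i^t(a_i)\leq p^t(a)^{1/n}\leq p^t(D)^{1/n}$, so the inner sum is at most $C-c\,p^t(D)^{-1/n}$, where
\[
C=\max_{a\in D}\sum_{i\in N}|A_i|\big(e^{\eta_iu_i(a)}-1\big)>0,\qquad c=\min_{a\in D,\,i\in N}\eta_iu_i(a)>0.
\]
Thus $\E(V_{t+1}\mid\F_t)\leq V_t$ whenever $p^t(D)\leq\varepsilon:=(c/C)^n$.

For $k\geq0$, let $\tau_k=\inf\{t\geq k: p^t(D)>\varepsilon\}$. Each process $(V_{t\wedge\tau_k})_{t\geq k}$ is a nonnegative supermartingale, so almost surely all of them have finite limits. But if $p^t(D)\to0$, then $\tau_k=\infty$ for some $k$, and $V_{t\wedge\tau_k}=V_t\geq-\log p^t(D)\to\infty$. This event is therefore null.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
By Theorem \ref{thm:dich}, almost surely $p^t(D)\to0$ outside $\bigcup_{a\in D}E_a$. By Lemma \ref{lem:barrier}, this union has probability one. On $E_a$ we have $p^t\to a$, again by Theorem \ref{thm:dich}.
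\end{proof}

\begin{example}
Take two players with $m$ actions each, who both receive $1$ on the diagonal. Then \eqref{drift} reads
\[
\E(V_{t+1}-V_t\mid\F_t)\leq m\,(e^{\eta_1}+e^{\eta_2}-2)\,p^t(D)-\eta_1-\eta_2 .
\]
As long as coordination is unlikely, the barrier loses on average a fixed amount per stage. The case $m=3$ is the example that opens Section 5 of \cite{DGR}. \hfill$\Box$
\end{example}

\begin{remark}
The proof works verbatim whenever \eqref{H} holds for a nonempty set $D$ of strict Nash equilibria. One example is the parity game, in which the actions are $0$ and $1$ and the players are paid when the sum of their actions is even.
\end{remark}

\section{Beyond Strong Coordination Games}\label{sec:beyond}

The supermartingale of \cite{DGR} has to be redesigned as soon as one off-diagonal payoff is made positive \cite[Example 7]{DGR}. Lemma \ref{lem:barrier} is not affected by such a change. It only remains to deal with the profiles of $D$ that are not equilibria. We do so by following improvement paths, an idea that is classical for other learning rules \cite{Young,MS}.

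\begin{definition}
A \emph{neighbor} of $a\in A$ is a profile $b=(b_i,a_{-i})$ with $b_i\neq a_i$. It is an \emph{improvement} of $a$ if $u_i(b)>u_i(a)$, and a \emph{tie} if $u_i(b)=u_i(a)$. We denote by $I(a)$ the set of improvements of $a$.
\end{definition}

\begin{lemma}\label{lem:improve}
Let $p^0\in\Int(\Delta)$, and let $a$ be a profile with no ties such that $I(a)\neq\emptyset$. Almost surely, if $p^t(I(a))\to0$ then $p^t(a)\to0$.
\end{lemma}

\begin{proof}
For each of the $M$ neighbors $b$ of $a$, put $r^t(b)=p^t(b)/p^t(a)$. Then
\begin{equation}\label{lower}
p^t(a)=\prod_{i\in N}\Big(1+\sum_{b_i\neq a_i}r^t(b_i,a_{-i})\Big)^{-1}\geq\exp\Big(-\sum_br^t(b)\Big).
\end{equation}
By \eqref{ratio}, each play of $a$ multiplies $r^t(b)$ by a constant $\lambda_b$. As there are no ties, we can choose $\theta\in(0,1)$ and $K>1$ such that $1/\theta\leq\lambda_b\leq K$ for $b\in I(a)$, and $\lambda_b\leq\theta$ for the other neighbors.

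Fix $\varepsilon\in(0,1)$ and suppose that $p^t(a)\geq\varepsilon$, so that $r^t(b)\leq1/\varepsilon$ for all $b$. Let $\sigma$ be the least integer $s\geq0$ such that $r^t(b)\lambda_b^s\geq1$ for some $b\in I(a)$. It is finite and $\F_t$-measurable. For each neighbor $b$, the numbers $r^t(b)\lambda_b^s$ with $0\leq s<\sigma$ are at most $1/\varepsilon$ and form a geometric progression. Hence
\[
\sum_{s<\sigma}r^t(b)\lambda_b^s\leq\frac1{\varepsilon(1-\theta)}\qquad\text{and}\qquad r^t(b)\lambda_b^\sigma\leq\frac K\varepsilon .
\]
By \eqref{lower}, given $\F_t$, the profile $a$ is played at stages $t,\dots,t+\sigma-1$ with probability at least $\delta:=e^{-M/(\varepsilon(1-\theta))}$. In that case $p^{t+\sigma}(I(a))\geq p^{t+\sigma}(a)\geq\varepsilon':=e^{-MK/\varepsilon}$.

Let $F_k$ be the event that $p^s(I(a))\geq\varepsilon'$ for some $s\geq k$. We have shown that $\Prob(F_k\mid\F_t)\geq\delta$ whenever $t\geq k$ and $p^t(a)\geq\varepsilon$. By L\'evy's law, almost surely, if $p^t(a)\geq\varepsilon$ infinitely often then all the $F_k$ occur, so that $p^t(I(a))\not\to0$. We conclude by taking $\varepsilon=1/2,1/3,\dots$
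\end{proof}

\begin{theorem}\label{thm:ext}
Assume that \eqref{H} holds for a nonempty set $D$, that the profiles of $D$ have no ties, and that $G$ has no cycle of improvements. Then the conclusion of Theorem \ref{thm:main} holds for all learning rates and all $p^0\in\Int(\Delta)$.
\end{theorem}

\begin{proof}
Let $E$ be the union of the events $E_a$ over all strict Nash equilibria $a$. We claim that for every $a\in D$, almost surely $p^t(a)\to0$ outside $E$. We argue by induction on the length of the longest path of improvements starting at $a$. If this length is $0$, then $a$ is a strict Nash equilibrium and Theorem \ref{thm:dich} applies. Otherwise, $I(a)\subset D$ by \eqref{H}, so the induction hypothesis gives $p^t(I(a))\to0$ almost surely outside $E$, and Lemma \ref{lem:improve} applies. This proves the claim. Lemma \ref{lem:barrier} now gives $\Prob(E)=1$, and Theorem \ref{thm:dich} gives the convergence of $p^t$.
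\end{proof}

Theorem \ref{thm:ext} covers Example 7 of \cite{DGR}, which is the $3\times3$ common payoff game with payoff $1$ on the diagonal, $1/2$ at one other entry, and $0$ elsewhere. It also has the following consequence, which to our knowledge is new.

\begin{corollary}\label{cor:pot}
In a finite potential game without ties, and in particular in a generic common payoff game, the EW process started in $\Int(\Delta)$ converges almost surely to a strict Nash equilibrium, whatever the learning rates.
\end{corollary}

\begin{proof}
Adding a constant to the payoffs does not change \eqref{update}, so we may assume that \eqref{H} holds with $D=A$. The potential strictly increases at each improvement, so there is no cycle.
\end{proof}

\section{Open questions}\label{sec:open}

Two questions raised in \cite{DGR} are not settled by the arguments above.
\begin{enumerate}
\item Corollary \ref{cor:pot} answers the question of convergence in common payoff games only when there are no ties. Lemma \ref{lem:barrier} allows ties at the lowest payoff level. Can a barrier also handle ties at higher levels, where the limit need not be pure?
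\item Our proof of Theorem \ref{thm:main} gives no bound on the last stage at which the players fail to coordinate. Can \eqref{drift} be used to estimate its distribution?
\end{enumerate}

\end{document}
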